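\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Rec}{\mathsf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\mmse}{mmse}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Frozen Noise Stabilizes Near-Optimal Plug-and-Play Restoration\\
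with Local Nonconvex Priors in Two Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random transformations of the denoiser are used to stabilize Plug-and-Play
restoration, but their analysis for nonconvex priors has focused on critical
points. We study a form of noise injection in which the noise is drawn once per
run and the outputs of several runs are averaged. Consider any objective on
planar images with values in $[0,1]$ whose pixel interactions have a bounded
first moment. A blur of bounded support with a smooth Lipschitz gradient-step
denoiser of bounded receptive field is an example. At a fixed noise level, we
prove that any two methods that globally optimize or sample the noisy objective
up to an error $\eps$ per pixel have mean outputs within
$O((\log 1/\eps)^{-1/6})$ per pixel, uniformly in the image size. This gives
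stability to worst-case perturbations of the data and of the denoiser without
convexity. Such stability can fail if the denoiser is averaged instead of the
outputs, and it can fail for three-dimensional volumes. The exponent $1/6$ cannot
be raised above $3/4$. A second theorem needs no locality. It assumes an
invertible operator, and a prior and a sampler that are accurate per pixel in
relative entropy. Averaging over re-noised data then attains the Bayes error of a
slightly higher noise level, up to a polynomially small term, even under
adversarial perturbations that are small per pixel.
\end{abstract}

\section{Introduction}

In image restoration, an image with $d$ pixels has to be estimated from an
observation $y=Ax+\sigma_y\xi_0$, where $A$ is a known matrix and $\xi_0$ is
standard Gaussian noise. One usually minimizes an objective
\begin{equation}\label{eq:objective}
F(x)=f(x)+r(x),\qquad f(x)=\frac{1}{2\sigma_y^2}\|y-Ax\|^2,
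\end{equation}
or samples the density proportional to $e^{-F}$. In Plug-and-Play
(PnP)~\cite{pnp} and Regularization by Denoising (RED)~\cite{red}, the
regularization $r$ is encoded by a denoiser, and it is generally not convex.
Errors in the data, in the denoiser and in the solver affect every pixel. A
stability estimate should therefore bound the change of the output \emph{per
pixel} by the size of these errors \emph{per pixel}, independently of $d$.

\medskip\noindent\textbf{\textit{Stability through convexity}}
Classical guarantees rely on a convex regularization~\cite{goujon} or on
Lipschitz constraints on the denoiser~\cite{ryu,ebner}. Recent recovery bounds
involve the Lipschitz constant of the denoiser and a restricted conditioning of
the operator~\cite{wolf}. For nonconvex sampling, the sensitivity bounds
of~\cite{mismatch} are not uniform in the image size.

\medskip\noindent\textbf{\textit{Random transformations of the denoiser}}
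Another approach applies the denoiser to a randomly rotated, flipped or noised
image~\cite{terris,snore}. Renaud, Guez, Leclaire and Papadakis~\cite{source}
unify these methods in the algorithms ERED, EPnP and SnoPnP. They prove that the
iterates are approximately critical, and they discuss how the amplitude of the
injected noise separates optimization from sampling. Hurault~\cite{hurault26}
extends such stationarity results to annealed noise levels. These results do not
say whether the randomness makes the reconstruction stable, and the experiments
of~\cite{sinha} show that instabilities can survive equivariant averaging.

\medskip\noindent\textbf{\textit{Averaging perturbed solutions}}
We keep the noise of SnoPnP fixed during a run, which adds a random linear term
to the objective, and we average the solutions. This construction is known as
perturb-and-MAP~\cite{papandreou} or as a perturbed optimizer~\cite{berthet}, and
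it is a form of randomized smoothing~\cite{cohen}. For a general map, smoothing
with noise of level $\eta$ only protects against perturbations of Euclidean norm
$O(\eta)$, that is, $O(\eta/\sqrt d)$ per pixel~\cite{kumar}. We show that this
dependence on $d$ disappears for local variational problems in the plane.

\medskip\noindent\textbf{\textit{Random fields in low dimension}}
The underlying mechanism comes from statistical physics. Imry and
Ma~\cite{imryma} predicted, and Aizenman and Wehr~\cite{aw} proved, that a frozen
random field removes jumps of the magnetization in two dimensions. The closest
result to our first theorem is due to Dario, Harel and Peled~\cite{dhp}. For
general planar spin systems in a box of side $n$, they bound the effect of
boundary conditions on averaged observables by a negative power of $\log\log n$.
A change of boundary conditions is a perturbation of order $1/n$ per pixel, so
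for bounded scalar spins our theorem improves this to $(\log n)^{-1/6}$. It also
allows arbitrary perturbations in the bulk and arbitrary approximate solvers. Our
proof uses multiscale curves of the kind that appear in minimax
matching~\cite{leightonshor} and that Ding and Wirth~\cite{dingwirth} applied to
the Ising model. The new ingredient is a coupling of two white noises along such
a curve, which requires no monotonicity of the model.

\medskip\noindent\textbf{\textit{Estimation with an approximate prior}}
For an exact posterior mean, Verd\'u~\cite{verdu} expresses the relative entropy
between two priors as an integrated excess error. Jalal et al.~\cite{jalal} prove
that exact posterior sampling is robust to prior mismatch for Gaussian
measurement matrices. Good lossy codes of noisy data are also known to behave
like posterior samples~\cite{donoho,weissman}. Our second theorem treats an
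approximate prior, an approximate sampler and adversarial data together, with
leading constant one. Its proof uses the noise splitting of~\cite{r2r}.

\medskip\noindent\textbf{\textit{Contributions and outline}}
Section~\ref{sec:back} defines frozen-noise averaging. In Section~\ref{sec:plane},
we prove that it is stable for every local objective on planar images
(Theorem~\ref{thm:plane}). In Section~\ref{sec:limits}, we show that the frozen
noise, the restriction to the plane and a logarithmic modulus are all needed in
this generality. In Section~\ref{sec:bayes}, we obtain a polynomial bound on the
restoration error for accurate priors and invertible operators
(Theorem~\ref{thm:bayes}). Both theorems assume that each run is globally
accurate per pixel. They do not apply to arbitrary critical points.

\section{Background}\label{sec:back}

The pixels form a finite set $\Lambda\subset\Z^2$ of size $d$, and images belong
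to $\X=[0,1]^\Lambda$. We write $\|\cdot\|$ for the Euclidean norm and
$\osc(F)=\sup_\X F-\inf_\X F$.

A gradient-step denoiser~\cite{gs} has the form $D_\sigma=\Id-\nabla h_\sigma$.
The associated RED objective is~\eqref{eq:objective} with
$r=\lambda h_\sigma/\sigma^2$. ERED~\cite{source} draws a new transformation
$G\sim\pi$ at each iteration, so its objective contains the average
$\E[h_\sigma\circ G]$ in place of $h_\sigma$. SnoPnP~\cite{source} draws a new
standard Gaussian vector $z_{k+1}$ at each iteration:
\begin{equation}\label{eq:snopnp}
x_{k+1}=D_\sigma\Big(x_k-\frac1\lambda\nabla f(x_k)+\sigma z_{k+1}\Big).
\end{equation}
Suppose that $D_\sigma$ is the proximal map of a function $g$ and that all the
$z_k$ are replaced by one vector $z$. Then~\eqref{eq:snopnp} is proximal gradient
descent on $f+\lambda g-\lambda\sigma\langle z,\cdot\rangle$. This suggests the
following problem. For a continuous $F:\X\to\R$, we set
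\[
F_\zeta(x)=F(x)-\langle\zeta,x\rangle,\qquad \zeta\sim\Nor(0,\Sigma),
\]
and we call $\zeta$ the \emph{frozen noise}. The basic choice is
$\Sigma=\eta^2\Id$.

To treat optimization and sampling together, we fix a temperature $\tau\ge0$. For
a probability measure $\nu$ on $\X$, let
\[
\mathcal J_\zeta(\nu)=\int F_\zeta\,d\nu+\tau\KL(\nu\,\|\,\mathrm{Leb}),
\qquad
\gap_\zeta(\nu)=\mathcal J_\zeta(\nu)-\inf\mathcal J_\zeta,
\]
where the entropy term is omitted if $\tau=0$. For $\tau=0$, the gap is the
expected excess of $F_\zeta$ over its minimum. For $\tau>0$, it equals
$\tau\KL(\nu\|\mu_\zeta)$, where $\mu_\zeta\propto e^{-F_\zeta/\tau}$ is the type
of distribution targeted by PnP Langevin samplers~\cite{laumont}.

\begin{definition}[$\eps$-solver]
An $\eps$-solver for $F$ is a Markov kernel $\zeta\mapsto\nu_\zeta$ such that
$\E[\gap_\zeta(\nu_\zeta)]\le\eps d$. Its \emph{mean output} is
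$\bar x=\E\int x\,d\nu_\zeta(x)$.
\end{definition}

We denote by $\Rec(F)$ the mean output of the exact solver. If $\tau=0$ and
$\Sigma$ is invertible, it is well defined because the concave function
$\zeta\mapsto\min F_\zeta$ is differentiable almost everywhere, so the minimizer
is almost surely unique.

\begin{algorithm}
\caption{Frozen-noise averaging}\label{alg:frozen}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} covariance $\Sigma$, solver $\nu$, number of runs $M$
\FOR{$j=1,\dots,M$}
\STATE Sample $\zeta_j\sim\Nor(0,\Sigma)$
\STATE Run the solver on $F_{\zeta_j}$ to get $\hat x_j\sim\nu_{\zeta_j}$
\ENDFOR
\STATE \textbf{Output:} $\hat x=\frac1M\sum_{j}\hat x_j$
\end{algorithmic}
\end{algorithm}

The runs are independent and the pixels lie in $[0,1]$, so
$\frac1d\E\|\hat x-\bar x\|_1\le1/(2\sqrt M)$. It is therefore enough to study
the mean output.

\section{Stability for planar images}\label{sec:plane}

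\subsection{Local objectives}

For $S\subset\Lambda$, let $[x,x']_S$ be the image equal to $x$ on $S$ and to
$x'$ elsewhere.

\begin{assumption}\label{ass:local}
There are numbers $c_{ij}=c_{ji}\ge0$ with
$\sum_{i,j\in\Lambda}c_{ij}\|i-j\|_1\le\kappa d$ such that, for all $x,x'\in\X$
and $S\subset\Lambda$,
\begin{equation}\label{eq:exchange}
\big|F([x,x']_S)+F([x',x]_S)-F(x)-F(x')\big|
\le c(S):=\sum_{i\in S,\ j\in\Lambda\setminus S}c_{ij}.
\end{equation}
\end{assumption}

Terms of $F$ that depend on one pixel cancel in~\eqref{eq:exchange}, so they are
unrestricted. If $F$ is a sum of terms $F_P$ that depend on patches $P$, one can
take $c_{ij}=2\sum_{P\ni i,j}\osc(F_P)$. If $F$ is $\mathcal C^2$, one can take
$c_{ij}=\sup_\X|\partial_i\partial_jF|$, because the left side
of~\eqref{eq:exchange} is a mixed second difference. For the RED objective this
gives
\[
c_{ij}\le\frac{|(A^TA)_{ij}|}{\sigma_y^2}
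+\frac{\lambda}{\sigma^2}\sup_x|\partial_jD_\sigma(x)_i|.
\]
Thus $\kappa$ is independent of $d$ and $y$ if $A$ is a blur of bounded support,
possibly followed by a mask or by subsampling, and $D_\sigma$ is a
$\mathcal C^1$ Lipschitz denoiser with a bounded receptive field. Its Lipschitz
constant may be any fixed number. Periodic convolutions are allowed, since a
circular shift by $k$ moves the pixels by a total distance of at most
$2\|k\|_1d$. For such denoisers, the assumption also holds for the ERED objective
with flips, right-angle rotations, circular shifts and Gaussian translations.

\subsection{Main result}

\begin{theorem}\label{thm:plane}
Let $F$ satisfy Assumption~\ref{ass:local}, let $\tau\ge0$, and let
$\Sigma\succeq\eta^2\Id$ with $0<\eta\le\kappa$. For $0<\eps<\kappa$, the mean
outputs $\bar x,\bar x'$ of any two $\eps$-solvers for $F$ satisfy
\begin{equation}\label{eq:main}
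\frac1d\|\bar x-\bar x'\|_1\le\Psi(\eps):=
30\Big(\frac\kappa\eta\Big)^{2/3}\Big(\log\frac\kappa\eps\Big)^{-1/6}.
\end{equation}
\end{theorem}

The condition $\eta\le\kappa$ can always be met by increasing $\kappa$. The bound
depends neither on $\Lambda$ nor on $\tau$. The two solvers may use different
algorithms and initializations, and they may depend on $\zeta$ in any measurable
way.

\begin{corollary}\label{cor:stability}
In the setting of Theorem~\ref{thm:plane}, let $F'$ be any continuous objective
with $\osc(F-F')\le\eps d/2$. Then the mean output $\bar x'$ of any
$\eps/2$-solver for $F'$ satisfies $\frac1d\|\bar x'-\Rec(F)\|_1\le\Psi(\eps)$.
This applies to two RED objectives with data $y,y'$ and gradient-step denoisers
$D_\sigma,D'_\sigma$ whenever
\[
\frac{\|A^T(y-y')\|}{\sigma_y^2}
+\frac{\lambda}{\sigma^2}\sup_\X\|D_\sigma-D'_\sigma\|\le\frac\eps2\sqrt d .
\]
\end{corollary}

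\begin{proof}
The gaps of a measure for $F$ and for $F'$ differ by at most $\osc(F-F')$, so
Theorem~\ref{thm:plane} applies. The displayed quantity bounds
$\|\nabla(F-F')\|$, and $\X$ has diameter $\sqrt d$.
\end{proof}

No statistical model is assumed for $y$, the operator may have a kernel, and the
perturbed denoiser need not be local.

\begin{remark}[Measurement noise]
Suppose that $A^TA\succeq s^2\Id$. For a fixed clean image, the measurement noise
adds to~\eqref{eq:objective} the frozen noise $A^T\xi_0/\sigma_y$. So
Theorem~\ref{thm:plane} applies, with $\eta=s/\sigma_y$, to the expectation of an
\emph{unmodified} near-optimal reconstruction.
\end{remark}

\begin{remark}[Solvers at any size]
The shifting argument of~\cite{hochbaum} provides $\eps$-solvers. Averaging over
offsets shows that some partition of $\Lambda$ by $\ell\times\ell$ tiles $B$
satisfies $\sum_Bc(B)\le\kappa d/\ell$. Applying~\eqref{eq:exchange} tile by tile
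with $x'=0$ gives
\[
\Big|F(x)-F(0)-\sum_B\big(F([x,0]_B)-F(0)\big)\Big|\le\kappa d/\ell .
\]
Solving each tile separately is thus a $2\kappa/\ell$-solver. It requires at most
$d$ problems with at most $\ell^2$ unknowns each, whose cost may be exponential
in $\ell^2$.
\end{remark}

\begin{remark}[Scope]
The constants make~\eqref{eq:main} a well-posedness statement, not a numerical
certificate for current image sizes. Stability can also be enforced by
convexifying $F$; the point here is that white noise, chosen without looking at
$F$, is enough. Global accuracy is needed: if $F=-b\sum_i(x_i-\frac12)^2$ and
$b\gg\eta$, then $F_\zeta$ has local minimizers near both $0$ and $\one$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:plane}}

The first lemma says that a solver responds monotonically to the noise on any
region, up to the cost of the boundary of that region.

\begin{lemma}\label{lem:monotone}
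Under Assumption~\ref{ass:local}, for all $\zeta,\zeta'\in\R^\Lambda$, all
$S\subset\Lambda$ and all probability measures $\nu,\nu'$ on $\X$,
\[
\sum_{i\in S}(\zeta_i-\zeta'_i)\Big(\int x_i\,d\nu'-\int x_i\,d\nu\Big)
\le c(S)+\gap_\zeta(\nu)+\gap_{\zeta'}(\nu').
\]
\end{lemma}

The second lemma constructs two white noises whose difference has prescribed
signs on a random region. This difference is large compared with the boundary of
the region, and both noises still look nearly white from the pixels where they
differ.

\begin{lemma}\label{lem:coupling}
Let $m\ge2$ be an integer, $K=m^2$, $L=m4^K$ and
$\overline W=K^{3/4}/(4\sqrt\pi L)$. Let $0<a\le\frac12$ and
$v\in\{-1,1\}^\Lambda$. On one probability space there are a random set
$S\subset\Lambda$, weights $W_i\ge0$ and standard Gaussian vectors
$z^+,z^-\in\R^\Lambda$ such that, for all $i,j\in\Lambda$:
\begin{enumerate}
\item[(a)] $(z_i^+-z_i^-)\one_S(i)=2av_iW_i$;
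\item[(b)] $\mathbb P(i\in S,\ j\notin S)\le3\|i-j\|_1/L$;
\item[(c)] for every measurable $\varphi:\R^\Lambda\to[0,1]$,
\[
\big|\E[W_i\varphi(z^\pm)]-\overline W\,\E[\varphi(z^\pm)]\big|
\le(a+a^2K)\overline W .
\]
\end{enumerate}
\end{lemma}

Lemmas~\ref{lem:monotone} and~\ref{lem:coupling} are proved in
Appendices~\ref{app:monotone} and~\ref{app:coupling}.

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Write $\zeta=\eta z+\zeta_0$, where $z$ is standard Gaussian and
$\zeta_0\sim\Nor(0,\Sigma-\eta^2\Id)$ is independent of $z$. For the two solvers
$\nu,\nu'$, define
\[
\varphi(z)=\E_{\zeta_0}\int x\,d\nu_{\eta z+\zeta_0},\qquad
\varphi'(z)=\E_{\zeta_0}\int x\,d\nu'_{\eta z+\zeta_0}.
\]
Their expectations are $\bar x$ and $\bar x'$. Choose signs $v_i$ with
$v_i(\bar x'_i-\bar x_i)=|\bar x'_i-\bar x_i|$, and take the variables of
Lemma~\ref{lem:coupling} independent of $\zeta_0$.

Apply Lemma~\ref{lem:monotone} to the first solver at $\eta z^++\zeta_0$ and to
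the second at $\eta z^-+\zeta_0$. Both vectors have the law of $\zeta$, so each
expected gap is at most $\eps d$. Taking expectations and using (a) and (b), we
get
\[
2a\eta\sum_iv_i\,\E\big[W_i\big(\varphi'_i(z^-)-\varphi_i(z^+)\big)\big]
\le\frac{3\kappa d}{L}+2\eps d .
\]
By (c), the sum on the left is at least
$\overline W\big(\|\bar x-\bar x'\|_1-2d(a+a^2K)\big)$. Hence
\begin{equation}\label{eq:tradeoff}
\frac1d\|\bar x-\bar x'\|_1
\le2(a+a^2K)+\frac{2\sqrt\pi\,(3\kappa+2\eps L)}{a\eta K^{3/4}} .
\end{equation}

Set $\rho=\kappa/\eta\ge1$ and $T=\log(\kappa/\eps)$. We may assume that
$\Psi(\eps)<1$, which implies $T>30^6$. Take $m=\lfloor\sqrt{T/2}\rfloor$. Then
$T/3\le K\le T/2$ and $L\le e^{2K}\le\kappa/\eps$. Take $a=\rho^{1/3}K^{-7/12}$.
Then $aK\ge1$, so
\[
a\le a^2K=\rho^{2/3}K^{-1/6}\le 3^{1/6}/30<1/2 .
\]
The right side of~\eqref{eq:tradeoff} is therefore at most
$(4+10\sqrt\pi)\rho^{2/3}K^{-1/6}\le30\rho^{2/3}T^{-1/6}$.
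\end{proof}

\section{Limits of stabilization}\label{sec:limits}

\subsection{Averaged denoisers and three-dimensional volumes}

Let $\Lambda=\{1,\dots,n\}^k$ with $k\in\{2,3\}$, and set $\omega_i=2x_i-1$. We
consider the denoising objectives
\begin{equation}\label{eq:example}
F^\pm(x)=\tfrac12\|x-y^\pm\|^2+r(x),\qquad
r(x)=-\tfrac12\|x-\tfrac12\one\|^2-\beta\sum_{i\sim j}\omega_i\omega_j,
\end{equation}
where the sum runs over the edges of the periodic grid and
$y^\pm=(\frac12\pm2n^{-1/2})\one$. The two observations differ by $4n^{-1/2}$ at
each pixel, and Assumption~\ref{ass:local} holds with $\kappa$ independent of
$n$.

The regularization comes from the affine nearest-neighbor denoiser
$\Id-\alpha\nabla r$, with $\lambda/\sigma^2=1/\alpha$. For small $\alpha$, its
residual is a contraction, as required in the analysis of EPnP
in~\cite{source}. Moreover, $r$ is invariant under circular shifts, flips and
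right-angle rotations, and averaging it over Gaussian translations only adds a
constant. For all these transformations, $F^\pm$ is also the ERED objective.

\begin{proposition}\label{prop:failure}
In each of the following cases, there is $\beta>0$ such that
\[
\liminf_{n\to\infty}\frac1d\|\Rec(F^+)-\Rec(F^-)\|_1>0 .
\]
\begin{enumerate}
\item[(a)] $k=2$, there is no frozen noise, and $\tau\ge0$ is fixed.
\item[(b)] $k=3$, $\tau=0$, and $\Sigma=\eta^2\Id$ with $\eta>0$ fixed.
\end{enumerate}
\end{proposition}

Case (a) shows that neither an equivariant denoiser nor an exact posterior mean
is sufficient for stability. Case (b) shows that Theorem~\ref{thm:plane} has no
analogue for volumes, with any modulus.

\subsection{A logarithmic modulus is necessary}

\begin{proposition}\label{prop:lower}
Let $\tau=0$ and $\Sigma=\Id$. There is $c>0$ such that, for every small enough
$\eps$, some planar objective satisfying Assumption~\ref{ass:local} with
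$\kappa=16$ has two $\eps$-solvers with
\[
\frac1d\|\bar x-\bar x'\|_1\ge c\,(\log1/\eps)^{-3/4}.
\]
\end{proposition}

Propositions~\ref{prop:failure} and~\ref{prop:lower} are derived from known
results on the Ising model in Appendix~\ref{app:limits}. The objectives of
Proposition~\ref{prop:lower} are not uniformly smooth, so a better modulus for
uniformly smooth denoisers is not excluded.

\section{Robust restoration with an accurate prior}\label{sec:bayes}

Theorem~\ref{thm:plane} holds even if the regularization is unrelated to the
image. We now assume that it describes the image distribution well, and we drop
all geometric assumptions. The clean image $x$ has an arbitrary law $p$ on
$[0,1]^d$, and $q$ is the learned prior on $[0,1]^d$, for instance
$q\propto e^{-r}$. We observe
\[
y_0=Ax+\sigma_y\xi_0+e,
\]
where $\xi_0$ is independent of $x$. The perturbation $e$ may depend on $x$ and
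$\xi_0$, but not on the random draws of the algorithm. Let $q^s(\cdot\,|\,w)$ be
the probability measure proportional to $e^{-\|w-Au\|^2/(2s)}q(du)$. Our
benchmark is the Bayes error without perturbation,
\[
\mmse(s)=\frac1d\,\E\big\|x-\E[x\,|\,Ax+\sqrt s\,\xi_0]\big\|^2 .
\]
In Algorithm~\ref{alg:nested}, the frozen noise is added to the data and
accumulates from one run to the next.

\begin{algorithm}
\caption{Nested frozen-noise averaging}\label{alg:nested}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} $0<\eps\le\Delta\le1$,
$M=\lceil\sqrt{\Delta/\eps}\,\rceil$, $\theta=\Delta/(M+3)$, samplers $\nu_j$
\FOR{$j=1,\dots,M$}
\STATE Sample $\xi_j\sim\Nor(0,\Id)$ and set $y_j=y_{j-1}+\sqrt\theta\,\xi_j$,
$s_j=\sigma_y^2+j\theta$
\STATE Draw $\hat x_j\sim\nu_j(\cdot\,|\,y_j)$, an approximation of
$q^{s_j}(\cdot\,|\,y_j)$, with new randomness
\ENDFOR
\STATE \textbf{Output:} $\hat x=\frac1M\sum_j\hat x_j$
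\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass:bayes}
\textbf{(a)} The matrix $A\in\R^{d\times d}$ is invertible and $\|A\|\le1$.

\noindent\textbf{(b)} Some law $p'$ on $[0,1]^d$ satisfies
$\mathcal W_2(p,p')\le\eps\sqrt d$ and $\KL(p'\|q)\le\eps d$, where
$\mathcal W_2$ is the Wasserstein distance.

\noindent\textbf{(c)} For each $j$,
$\E\KL\big(\nu_j(\cdot\,|\,y_j)\,\|\,q^{s_j}(\cdot\,|\,y_j)\big)\le\eps d$.

\noindent\textbf{(d)} $\E\|e\|^2\le\eps^2d$.
\end{assumption}

All three errors are measured per pixel. In high dimension, the sampler may be at
total variation distance close to one from the posterior. The law $p'$ allows $p$
to be singular.

\begin{theorem}\label{thm:bayes}
Under Assumption~\ref{ass:bayes}, the output of Algorithm~\ref{alg:nested}
satisfies
\[
\frac1d\,\E\|\hat x-x\|^2\le\mmse(\sigma_y^2+\Delta)
+C\,\|A^{-1}\|\Big(\frac\eps\Delta\Big)^{1/4},
\]
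where $C$ depends only on $\sigma_y>0$.
\end{theorem}

Theorem~\ref{thm:bayes} is proved in Appendix~\ref{app:bayes}. Some increase of
the noise level is to be expected: if $e$ is independent Gaussian noise of level
$\eps$, no estimator does better than $\mmse(\sigma_y^2+\eps^2)$. A condition on
$A$ is also needed, as shown by $A=0$, $p=\delta_0$ and
$q=\frac12(\delta_0+\delta_\one)$.

\begin{remark}[Equivariant priors]
Suppose that $q$ has a positive continuous density and that $p'$ is invariant
under the pixel permutations $G\sim\pi$. The ERED prior is
$q^\pi=Z^{-1}\exp\E[\log q\circ G]$, and $Z\le1$ by Jensen's inequality. Hence
$\KL(p'\|q^\pi)=\KL(p'\|q)+\log Z\le\KL(p'\|q)$. Geometric equivariance can thus
only help in Assumption~\ref{ass:bayes}(b).
\end{remark}

\section{Conclusion}

The stabilizing effect of injected noise depends on where the average is taken.
Averaging the denoiser can leave a nonconvex restoration problem unstable.
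Averaging near-optimal solutions over frozen noise is stable, uniformly in the
image size, for every local objective in the plane, and this can fail for
volumes. With an accurate prior, an accurate sampler and an invertible operator,
a nested version of the same average is robust and close to the Bayes error of a
slightly higher noise level. The best exponent in Theorem~\ref{thm:plane} lies
between $1/6$ and $3/4$, and we have not determined it.

\appendix
\section{Technical proofs}

We will use the variational inequality
\begin{equation}\label{eq:dv}
\int V\,dP\le\KL(P\|Q)+\log\int e^V dQ .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:monotone}}\label{app:monotone}

For $x,x'\in\X$, let $u=[x',x]_S$ and $u'=[x,x']_S$. By~\eqref{eq:exchange},
\[
V(x,x'):=\sum_{i\in S}(\zeta_i-\zeta'_i)(x'_i-x_i)-c(S)
\le F_\zeta(x)+F_{\zeta'}(x')-F_\zeta(u)-F_{\zeta'}(u').
\]
If $\tau=0$, we bound $F_\zeta(u)$ and $F_{\zeta'}(u')$ from below by their minima
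and integrate against $\nu\otimes\nu'$. If $\tau>0$, we use that the map
$(x,x')\mapsto(u,u')$ preserves the Lebesgue measure. This gives
$\int e^{V/\tau}d\mu_\zeta\,d\mu_{\zeta'}\le1$. By~\eqref{eq:dv},
\[
\int V\,d\nu\,d\nu'\le\tau\KL(\nu\|\mu_\zeta)+\tau\KL(\nu'\|\mu_{\zeta'}),
\]
which is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:coupling}}\label{app:coupling}

\paragraph{A random curve in a square.}
Let $Q=\{0,\dots,L-1\}^2$. For $1\le k\le K$, set $H_k=4^{k-1}$ and
$\ell_k=4mH_k$, so that $\ell_K=L$. Split $[0,L)$ into half-open intervals of
length $\ell_k$, called the intervals of level $k$. Let $I_k(t)$ be the one that
contains $t$. The \emph{ancestors} of an interval are the intervals that strictly
contain it. The function
\[
b_k(t)=\min\{H_k,\ \mathrm{dist}(t,\ell_k\Z)/m\}
\]
is $1/m$-Lipschitz. It vanishes at the endpoints of each interval $I$ of level
$k$, and it equals $H_k$ on the half-open middle half $I^\circ$ of $I$.

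Attach an independent standard Gaussian variable $\gamma_I$ to each interval, and
define
\[
\phi_k(t)=\frac L2+\sum_{j=k+1}^K\sgn(\gamma_{I_j(t)})\,b_j(t),
\qquad 0\le k\le K .
\]
The \emph{cell} of an interval $I$ of level $k$ is
\[
R_I=\{(t,u)\in\Z^2:\ t\in I^\circ,\ -H_k/2\le u-\phi_k(t)<H_k/2\}.
\]
It depends only on the variables of the ancestors of $I$. It has exactly
$|R_I|=2mH_k^2$ points, and it lies in $Q$ because $\sum_jH_j\le L/6$.

Fix $t\in I^\circ$. In column $t$, the final curve $\phi_0$ and all the cells of
levels below $k$ are within distance $\sum_{j<k}H_j<H_k/3$ of
\[
\phi_{k-1}(t)=\phi_k(t)+\sgn(\gamma_I)H_k .
\]
Hence the cells are pairwise disjoint. Moreover, $R_I$ lies entirely below
$\phi_0$ if $\gamma_I>0$, and entirely above $\phi_0$ if $\gamma_I<0$.

Let $o$ be an independent uniform sign and set $g_I=o\gamma_I$. Let
$S_Q=\{(t,u)\in Q:u<\phi_0(t)\}$ if $o=1$, and let $S_Q$ be the complement of this
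set in $Q$ if $o=-1$. Then
\begin{equation}\label{eq:side}
R_I\subset S_Q\ \text{ if } g_I>0,\qquad
R_I\cap S_Q=\emptyset\ \text{ if } g_I<0 .
\end{equation}

\paragraph{The set $S$ and proof of (b).}
Tile $\Z^2$ by translates of $Q$, with a uniformly random offset. Make independent
copies of the construction in the squares. Let $\tilde S$ be the union of the
sets $S_Q$, and let $S=\tilde S\cap\Lambda$. The position of a given pixel in its
square is uniform and independent of the variables of that square.

For an integer $0\le t<L-1$, since $b_j$ vanishes at the endpoints,
\[
\phi_0(t+1)-\phi_0(t)=\sum_{j=1}^K\sgn(\gamma_{I_j(t)})\big(b_j(t+1)-b_j(t)\big).
\]
The signs are independent, so this increment has second moment at most
$K/m^2=1$. At most $1+|\phi_0(t+1)-\phi_0(t)|$ edges between columns $t$ and $t+1$
are cut by the curve. Thus the curve cuts at most $2L$ horizontal edges of $Q$ on
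average, and it cuts $L$ vertical edges. There are also $L$ edges of each
direction per square that join two different squares. A given edge of $\Z^2$ is
therefore cut by $\tilde S$ with probability at most $3/L$. Summing along a
shortest path from $i$ to $j$ proves (b).

\paragraph{The noises and proof of (a).}
Let $\Omega$ be the set of points at $\ell^\infty$ distance at most $L$ from
$\Lambda$, and extend $v$ by $1$ to $\Omega$. From now on, $I$ ranges over the
intervals of all the squares that meet $\Lambda$. The vectors
$\psi_I=v\one_{R_I}/\sqrt{|R_I|}\in\R^\Omega$ are orthonormal. With an independent
standard Gaussian vector $\xi\in\R^\Omega$, define
\[
z^\pm=\Big(\Id-a^2\sum_I\psi_I\psi_I^T\Big)^{1/2}\xi\ \pm\ a\sum_Ig_I\psi_I,
\qquad
W_i=\sum_I\frac{(g_I)_+\one_{R_I}(i)}{\sqrt{|R_I|}} .
\]
The vectors of the lemma are the restrictions of $z^\pm$ to $\Lambda$.
Property (a) follows from~\eqref{eq:side}.

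\paragraph{Conditional laws.}
Condition on the offset and on all the signs $o$. Let $\mathcal I$ be a set of
intervals that contains the ancestors of each of its elements. We claim that,
given also $(\gamma_I)_{I\in\mathcal I}$,
\begin{equation}\label{eq:conditional}
z^\pm\sim\Nor\Big(\pm a\sum_{I\in\mathcal I}g_I\psi_I,\
\Id-a^2\sum_{I\in\mathcal I}\psi_I\psi_I^T\Big).
\end{equation}
Indeed, given all the $\gamma_I$, the Laplace transform of $z^\pm$ at
$w\in\R^\Omega$ is
\[
e^{\|w\|^2/2}\prod_I\exp\Big(\pm ag_I\langle w,\psi_I\rangle
-\frac{a^2}{2}\langle w,\psi_I\rangle^2\Big).
\]
We integrate out the variables $\gamma_I$ with $I\notin\mathcal I$, in increasing
order of level. When $\gamma_I$ is integrated, the factors of all the descendants
of $I$ have been removed, because none of these descendants is in $\mathcal I$.
So $\gamma_I$ occurs only in its own factor. This factor has mean one, since
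$\psi_I$ does not depend on $\gamma_I$. This proves~\eqref{eq:conditional}. The
case $\mathcal I=\emptyset$ shows that $z^+$ and $z^-$ are standard Gaussian.

\paragraph{Proof of (c).}
A square has $L/\ell_k$ intervals of level $k$, and $\E(g_I)_+=1/\sqrt{2\pi}$.
Averaging over the position of $i$ in its square gives
\begin{equation}\label{eq:mass}
\E W_i=\frac1{L^2}\sum_{k=1}^K\frac{L}{4mH_k}\,
\frac{\sqrt{2m}\,H_k}{\sqrt{2\pi}}=\overline W .
\end{equation}

Fix the offset and an interval $I$ of the square that contains $i$. Let
$\gamma'$ be the vector of the variables $\gamma_J$ of its ancestors. It has fewer
than $K$ entries. It determines $R_I$, $\psi_I$ and the vector
$\psi'=\sum_J\gamma_J\psi_J$, where the sum runs over the ancestors, and
$\|\psi'\|=\|\gamma'\|$.

The variables $\gamma'$, $g_I$ and $o$ are independent.
By~\eqref{eq:conditional}, the law of $z^\pm$ given $(\gamma',g_I)$ is an equal
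mixture of two Gaussian laws, with means
\[
\pm ag_I\psi_I+a\psi'\qquad\text{and}\qquad\pm ag_I\psi_I-a\psi' .
\]
Their covariance is $1-a^2$ in at most $K$ directions and $1$ in the others. We
compare this mixture with $\Nor(0,\Id)$ in total variation, in three steps.
\begin{itemize}
\item Replacing the covariance by $\Id$ has relative entropy at most
$\frac K2(-a^2-\log(1-a^2))\le Ka^4/2$. By Pinsker's inequality, it costs at most
$a^2\sqrt K/2$.
\item Removing the common shift $\pm ag_I\psi_I$ costs at most $a|g_I|/2$, again
by Pinsker's inequality.
\item Let $\varrho$ be the standard normal density on $\R$, so that
$\|\varrho''\|_{L^1}\le2$. By Taylor's formula,
$\frac12\|\frac12\varrho(\cdot-b)+\frac12\varrho(\cdot+b)-\varrho\|_{L^1}\le b^2/2$.
Removing the two opposite shifts thus costs at most $a^2\|\gamma'\|^2/2$.
\end{itemize}
The term of $I$ in $W_i$ is a function of $(\gamma',g_I)$. We multiply it by the
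sum of these three costs, sum over the intervals of the square, and average over
the position of $i$ as in~\eqref{eq:mass}. The left side of (c) is then at most
\[
\sum_I\frac{\sqrt{|R_I|}}{L^2}\,
\E\Big[(g_I)_+\,\frac{a^2\sqrt K+a|g_I|+a^2\|\gamma'\|^2}{2}\Big].
\]
Since $\E(g_I)_+^2\le2\E(g_I)_+$ and $\E\|\gamma'\|^2\le K$, this is at most
$(a+a^2K)\overline W$. \qed

\subsection{Proof of Propositions~\ref{prop:failure} and~\ref{prop:lower}}
\label{app:limits}

Consider the energy $-\sum_{i\sim j}\omega_i\omega_j-b\sum_iz_i\omega_i$ on
$\{-n,\dots,n\}^k$, where $z$ is standard Gaussian and $\omega=1$ outside the box.
We use three known facts.
\begin{enumerate}
\item[(F1)] Let $k=2$ and $b=0$, with spins uniformly distributed on $[-1,1]$ a
priori. At low enough temperature, the Gibbs expectation of $\omega_0$ is bounded
below by a positive constant independent of $n$~\cite{beijeren}.
\item[(F2)] Let $k=3$, with spins $\pm1$. For small enough $b$, the ground state
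satisfies $\E\omega_0\ge1/2$ for all $n$~\cite{imbrie,dingzhuang}.
\item[(F3)] Let $k=2$, with spins $\pm1$. There is $c_0>0$ such that, for small
enough $b$, the ground state satisfies $\E\omega_0\ge1/2$ for all
$n\le\exp(c_0b^{-4/3})$~\cite{dingwirth}.
\end{enumerate}
With this boundary condition, the expected spin is nonincreasing in the domain.
Each site of $\{1,\dots,n\}^k$ is the center of a box of radius $n$ that contains
$\{1,\dots,n\}^k$. So the three bounds hold at every site of this smaller domain.
The energy is affine in each spin, so its minima over $[-1,1]^d$ and over
$\{-1,1\}^d$ are equal.

\begin{proof}[Proof of Proposition~\ref{prop:failure}]
Let $t=n^{-1/2}$ and $F^0=-\beta\sum_{i\sim j}\omega_i\omega_j$. Up to constants,
$F^\pm=F^0\mp t\sum_i\omega_i$. For a solver $\nu$, write
$\mathsf M(\nu)=\frac1d\E\int\sum_i\omega_i\,d\nu_\zeta$.

Replacing the periodic boundary condition by $\omega=1$ changes $F^0$ by
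$O(\beta n^{k-1})$. The exact solver $\nu$ for that boundary condition is thus an
$\eps_n$-solver for $F^0$, with $\eps_n=O(\beta/n)$. For large $\beta$, we have
$\mathsf M(\nu)\ge m_0>0$ uniformly in $n$. This is clear in case (a) with
$\tau=0$, and it follows from (F1) or (F2) in the other cases.

Let $\mu^+$ be the exact solver for $F^+$, and let $\mathcal J^0_\zeta$ be the
functional associated with $F^0$. By optimality of $\mu^+$,
\[
\E\mathcal J^0_\zeta(\mu^+_\zeta)-td\,\mathsf M(\mu^+)
\le\E\mathcal J^0_\zeta(\nu_\zeta)-td\,\mathsf M(\nu)
\le\E\mathcal J^0_\zeta(\mu^+_\zeta)+\eps_nd-tdm_0 .
\]
Hence $\mathsf M(\mu^+)\ge m_0-\eps_n/t$. By symmetry, the exact solver for $F^-$
has the opposite value of $\mathsf M$. Therefore
$\frac1d\|\Rec(F^+)-\Rec(F^-)\|_1\ge m_0-\eps_n/t$, which tends to $m_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $n=\lceil9/\eps\rceil$, $\Lambda=\{1,\dots,n\}^2$ and
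$\vartheta=2(c_0/\log n)^{3/4}$, which is at most $1$ for small $\eps$. Set
$\omega_i=2\min\{x_i/\vartheta,1\}-1$ and
\[
F(x)=-\sum_{i\sim j}\omega_i\omega_j+n\sum_i(x_i-\vartheta)_+,
\]
where the first sum runs over the edges inside $\Lambda$.
Assumption~\ref{ass:local} holds with $c_{ij}=4$ for neighbors, hence with
$\kappa=16$.

Clipping $x$ to $[0,\vartheta]^\Lambda$ increases $F_z$ by at most
$\sum_i(z_i-n)_+$, whose mean is at most $d/n$. On $[0,\vartheta]^\Lambda$, the
function $F_z$ is, up to a constant, the energy above with $b=\vartheta/2$ and
without its $4n$ boundary edges. The two ground states with boundary conditions
$\omega=1$ and $\omega=-1$ are therefore $9/n$-solvers. By (F3) and symmetry,
their mean outputs differ by at least $\vartheta/2$ at every pixel.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bayes}}\label{app:bayes}

For a random vector $U$, write $\|U\|_*^2=\frac1d\E\|U\|^2$. Let $(u,w)$ be a
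square-integrable random pair. We call it \emph{$(s,\delta)$-consistent} if, for
some probability measure $\varpi$, the relative entropy of its law with respect to
$\varpi(du)\,\Nor(Au,s\Id)(dw)$ is at most $\delta d$.

\begin{lemma}\label{lem:shift}
Let $w=Au+N+e'+\sqrt\theta\,\xi$, where $N\sim\Nor(0,(s-\theta)\Id)$ is
independent of $u$, and $\xi$ is standard Gaussian and independent of $(u,N,e')$.
Then $(u,w)$ is $(s,\|e'\|_*^2/(2\theta))$-consistent, with $\varpi$ equal to the
law of $u$.
\end{lemma}

\begin{proof}
Given $(u,N,e')$, the relative entropy between the laws of $w$ and $w-e'$ is
$\|e'\|^2/(2\theta)$. The claim follows by convexity of the relative entropy.
\end{proof}

\begin{lemma}\label{lem:calibration}
Let $(u,w)$ and $(u',w)$ both be $(s,\delta)$-consistent. Let
$w'=w+\sqrt\theta\,\xi$, where $\xi$ is standard Gaussian and independent of
$(u,u',w)$. Then
\[
\big\|\E[u-u'\,|\,w']\big\|_*\le2\|A^{-1}\|\sqrt{2\delta(s+s^2/\theta)} .
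\]
\end{lemma}

\begin{proof}
Set $N=w-Au-s\xi/\sqrt\theta$ and $b=s+s^2/\theta$. Under the reference law, with
$\xi$ independent, $N$ and $w'-Au$ are uncorrelated Gaussian vectors that are
jointly independent of $u$. So $N\sim\Nor(0,b\,\Id)$ is independent of $w'$. For
any measurable $\psi$, the variable
\[
\exp\Big(\langle N,\psi(w')\rangle-\frac b2\|\psi(w')\|^2\Big)
\]
then has mean one under that law. Apply~\eqref{eq:dv} with
$\psi(w')=\E[N\,|\,w']/b$, computed under the actual law. This gives
$\|\E[N\,|\,w']\|_*^2\le2b\delta$. The same bound holds with $u'$ in place of $u$.
Subtracting and multiplying by $A^{-1}$ proves the lemma.
\end{proof}

For the analysis, we continue the sequences $y_j$ and $s_j$ up to $j=M+3$, so that
$s_{M+3}=\sigma_y^2+\Delta$. Set
\[
\delta=\frac{2\eps^2}{\theta}+2\eps+\frac{2\eps}{\sigma_y^2},\qquad
\alpha=2\|A^{-1}\|\sqrt{2\delta\big(s_{M+3}+s_{M+3}^2/\theta\big)} .
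\]
We have $1\ge\theta\ge\sqrt{\eps\Delta}/5\ge\eps/5$. Hence
$\alpha\le C\|A^{-1}\|(\eps/\Delta)^{1/4}$, where $C$ depends only on $\sigma_y$.

\paragraph{Consistency of each run.}
By Lemma~\ref{lem:shift}, the pair $(x,y_j)$ is $(s_j,\delta)$-consistent. We show
that $(\hat x_j,y_j)$ is as well. Couple $x'\sim p'$ to $x$, independently of all
the $\xi_j$, so that $\|x-x'\|_*\le\eps$. Set $e'=e+A(x-x')$, so that
$\|e'\|_*\le2\eps$. Let $P$ and $Q$ be the densities of $Au+\sqrt{s_j}\,\xi$ for
$u\sim p'$ and $u\sim q$, respectively. The vector $y_j-e'$ has density $P$.
Lemma~\ref{lem:shift} and the data processing inequality give
\[
\KL(\mathrm{law}(y_j)\|P)\le2\eps^2d/\theta,\qquad\KL(P\|Q)\le\eps d .
\]
The gradient of $\log(P/Q)$ is $A/s_j$ applied to the difference of two posterior
means in $[0,1]^d$. Its norm is at most $\sqrt d/\sigma_y^2$. Comparing the values
of this function at $y_j$ and at $y_j-e'$, we get
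\[
\KL(\mathrm{law}(y_j)\|Q)=\KL(\mathrm{law}(y_j)\|P)+\E\log\frac PQ(y_j)
\le\Big(\frac{2\eps^2}{\theta}+\eps+\frac{2\eps}{\sigma_y^2}\Big)d .
\]
By the chain rule and Assumption~\ref{ass:bayes}(c), the pair $(\hat x_j,y_j)$ is
$(s_j,\delta)$-consistent, with $\varpi=q$. Write $\mathsf m_j=\E[x\,|\,y_j]$.
Lemma~\ref{lem:calibration} gives
\begin{equation}\label{eq:run}
\big\|\E[\hat x_j\,|\,y_{j+1}]-\mathsf m_{j+1}\big\|_*\le\alpha .
\end{equation}

\paragraph{Averaging the runs.}
Let $U_j=\hat x_j-\E[\hat x_j\,|\,y_{j+1}]$, so that $\|U_j\|_*\le1/2$. For
$j'>j$, the vector $U_{j'}$ is generated from $y_{j+1}$ with new randomness. Hence
$\E\langle U_j,U_{j'}\rangle=0$. Set $k=M+1$. For $j\le M$, the vector $y_k$ is
$y_{j+1}$ plus independent noise, so
$\|x-\mathsf m_{j+1}\|_*\le\|x-\mathsf m_k\|_*$. With~\eqref{eq:run}, this gives
\[
\|\hat x-x\|_*\le\|x-\mathsf m_k\|_*+\alpha+\frac1{2\sqrt M}.
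\]
Both norms in this inequality are at most $1$, so
\begin{equation}\label{eq:average}
\|\hat x-x\|_*^2\le\|x-\mathsf m_k\|_*^2+2\alpha+M^{-1/2}.
\end{equation}

\paragraph{Removing the perturbation.}
Let $y_j^0=y_j-e$ and $\mathsf m^0=\E[x\,|\,y^0_{k+2}]$. Then
$\|x-\mathsf m^0\|_*^2=\mmse(\sigma_y^2+\Delta)$. Using new randomness, draw
$(\tilde x,\tilde e)$ from the conditional law of $(x,e)$ given $y_k$. The triple
$(\tilde x,\tilde e,y_k)$ has the law of $(x,e,y_k)$. So
$\tilde N=y_k-\tilde e-A\tilde x$ has law $\Nor(0,s_k\Id)$ and is independent of
$\tilde x$. Moreover,
\[
y^0_{k+1}=A\tilde x+\tilde N+(\tilde e-e)+\sqrt\theta\,\xi_{k+1},
\qquad\|\tilde e-e\|_*\le2\eps .
\]
By Lemma~\ref{lem:shift}, the pair $(\tilde x,y^0_{k+1})$ is
$(s_{k+1},\delta)$-consistent. The pair $(x,y^0_{k+1})$ is
$(s_{k+1},0)$-consistent. Lemma~\ref{lem:calibration} gives
$\|\E[\tilde x\,|\,y^0_{k+2}]-\mathsf m^0\|_*\le\alpha$.

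Given $y_k$, the vector $\tilde x$ has mean $\mathsf m_k$ and is independent of
$y^0_{k+2}$. So $\E[\tilde x\,|\,y^0_{k+2}]=\E[\mathsf m_k\,|\,y^0_{k+2}]$, and
therefore $\|\mathsf m_k\|_*\ge\|\mathsf m^0\|_*-\alpha$. Both norms are at most
$1$, so
\[
\|x-\mathsf m_k\|_*^2=\|x\|_*^2-\|\mathsf m_k\|_*^2
\le\|x\|_*^2-\|\mathsf m^0\|_*^2+2\alpha=\mmse(\sigma_y^2+\Delta)+2\alpha .
\]
We insert this in~\eqref{eq:average}. Since $M^{-1/2}\le(\eps/\Delta)^{1/4}$ and
$\|A^{-1}\|\ge1$, the theorem follows. \qed

\end{document}
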